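\documentclass[aps,pra,onecolumn,notitlepage,nofootinbib,11pt]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks]{hyperref}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\FF}{\mathcal{F}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A short proof that Clifford decoders for doped scramblers can be learned}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Information scrambled by an unknown $n$-qubit Clifford circuit doped with $t$ $T$ gates can be recovered by a Clifford decoder. Leone, Oliviero, Lloyd, and Hamma [arXiv:2212.11338] showed that such a decoder can be learned with $\poly(n,2^t)$ resources. We give a short, self-contained proof of their theorem, with the same success probability and the same fidelity. Their adaptive search for the Pauli operators preserved by the scrambler is replaced by one fixed measurement and the kernel of one binary matrix. The kernel gives the exact answer because the Pauli transfer matrix of the scrambler stays orthogonal under $\sqrt2\mapsto-\sqrt2$. As a by-product, the number of queries falls from $O(n^42^{6t})$ to $O(n2^t)$.
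\end{abstract}

\maketitle

\section{Introduction}

A scrambling unitary hides local information in global correlations. Hayden and Preskill showed that a small part of the output nevertheless suffices to recover this information, given entanglement with the rest of the input~\cite{HP}. Yoshida and Kitaev found an explicit decoder, built from a copy of the scrambler~\cite{YK}. What can be done when the scrambler is unknown?

Leone, Oliviero, Lloyd, and Hamma answered this question for Clifford circuits doped with $t$ $T$ gates~\cite{LOLH}. By their Theorem~1, $\poly(n,2^t)$ queries suffice to learn a decoder, and the decoder is a Clifford unitary although the scrambler is not. Their proof rests on an adaptive algorithm with eight subroutines and on a Diophantine analysis of sums over Pauli paths. Here we prove the theorem without either. Beyond linear algebra, the only result we import is the standard description of a Clifford unitary by a symplectic matrix and a list of signs.

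Section~\ref{sec:overview} outlines the argument, and Sec.~\ref{sec:review} discusses earlier work. Section~\ref{sec:setting} sets up the recovery problem and states the theorem. Section~\ref{sec:alg} contains two elementary lemmas and the algorithm, and Appendix~\ref{app:proof} completes the proof. Appendix~\ref{app:scr}, which the proof does not use, examines the scrambling hypothesis.

\section{Overview of the problem and of the proof}\label{sec:overview}

The scrambler $U_t$ maps $n$ qubits $AB$ to $n$ qubits $CD$. The message enters through $A$, and the output $C$ is lost. Some Pauli strings on $D$ are mapped to Pauli strings by $P\mapsto U_t^\dagger PU_t$, and these form a group $G$. The strategy of Ref.~\cite{LOLH}, which we keep, is to learn the action of $U_t$ on $G$ and complete it to a random Clifford unitary $V$. For a scrambler, the resulting fidelity and success probability obey
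\begin{equation}
\FF_V(U_t)\gtrsim\frac{1}{1+2^{2|A|+t-2|D|}},\qquad \Pr[\text{success}]\ge 1-2^{t-2|C|}.
\end{equation}
Three changes make the proof short.

\emph{No search.---} In Ref.~\cite{LOLH}, each generator of $G$ is guessed, its image is read qubit by qubit, the guess is verified, and the generators found so far are brought to a normal form. We repeat one measurement on the Choi state. Each outcome is a linear equation satisfied by all pairs (element of $G$, its image), and we solve these equations.

\emph{No path counting.---} To know that no spurious solution survives, one needs a gap between $1$ and the modulus of every Pauli coefficient of $U_t^\dagger PU_t$ other than $\pm1$. Ref.~\cite{LOLH} enumerates Pauli paths and applies Liouville's theorem, obtaining a gap of order $2^{-2.27t}$. We change the sign of $\sqrt2$ in the identity stating that the squared coefficients sum to one. This gives the gap $2^{-t-1}$ in a few lines.

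\emph{No normal forms.---} A single count of solutions of a linear system shows that Clifford completions exist, samples them uniformly, and supplies the probabilities in the final union bound. Commuting and anticommuting generators are treated alike, so no diagonalizer or sweeping routine is needed.

\section{Review of earlier work}\label{sec:review}

The theorem, the group $G$, the random completion, and the union bound over cosets of $G$ are from Ref.~\cite{LOLH}. So is the idea that the discreteness of Clifford+$T$ circuits permits exact learning. The companion Letter~\cite{Letter} gives a lighter account, but it treats the special case in which $G$ is Clifford equivalent to the Pauli group of a subsystem, obtains the fidelity only approximately, and refers to Ref.~\cite{LOLH} for the learning algorithm. The fidelity formula~\eqref{eq:fid} below is from Ref.~\cite{Retrieving}. The Clifford case of the recovery problem was studied by Yoshida~\cite{Yoshida}.

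Our measurement is Bell difference sampling~\cite{Montanaro,GNW}. It is known to learn approximate stabilizer groups~\cite{GIKL,HG}, also for mixed states~\cite{GIKL}, and exact ones under the promise of a gap~\cite{HEC}. Lemma~\ref{lem:learn} is this standard argument, applied to a marginal of the Choi state. Ref.~\cite{LOH} learns the stabilizer group of a doped pure state exactly by another procedure, with $O(2^{6t}n)$ Bell samples followed by verification. Its Sec.~6 raises the question of whether Bell difference sampling and discreteness can be combined for exact learning, which is the combination used here.

The bound on $|G|$ comes from the unitary stabilizer nullity of Jiang and Wang~\cite{JW}. The denominators of Pauli transfer matrices were studied in Ref.~\cite{GKMR}. The conjugation $\sqrt2\mapsto-\sqrt2$ is a standard tool in gate synthesis~\cite{Selinger}. Beverland \emph{et al.}\ used it to bound nonzero measurement probabilities from below (Sec.~5.3 of Ref.~\cite{BCHK}), and our gap adapts their argument. Our completion lemma is a counting form of Witt's extension theorem, in the spirit of the sequential sampling of Clifford unitaries~\cite{KS}.

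Recent algorithms learn structured or typical doped circuits in polynomial time from the full Choi state~\cite{AJEB,Haug}. Ref.~\cite{BHMW} bounds the circuit complexity of a decoder in terms of the magic of a Choi state. The theorem below concerns a different situation, in which the doped circuit is arbitrary and unknown and the output $C$ is never observed.

\section{Learning to decode an unknown scrambler}\label{sec:setting}

\subsection{The recovery protocol and scrambling}

Write $d=2^n$, $d_\Lambda=2^{|\Lambda|}$, and $O(U)=U^\dagger OU$. We label the Hermitian Pauli strings $P_p$ by vectors $p\in\PP=\mathbb F_2^{2n}$, so that
\[
P_pP_q\propto P_{p+q},\qquad P_pP_q=(-1)^{[p,q]}P_qP_p ,
\]
where $[\cdot,\cdot]$ is the symplectic form. The labels supported on a subsystem $\Lambda$ form a subspace $\PP(\Lambda)$. As in the analysis of Ref.~\cite{LOLH}, a \emph{$t$-doped Clifford circuit} $U_t$ consists of Clifford gates and $t$ gates $T=\operatorname{diag}(1,e^{i\pi/4})$, and the learner knows $t$. A \emph{query} is one application of $U_t$ to a register that may be entangled with ancillas. Clifford unitaries are taken modulo global phase.

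The protocol of Refs.~\cite{YK,LOLH} starts from EPR states on $\bar AA$, $BB'$, and $A'\bar A'$, where $\bar A$ and $\bar A'$ are reference systems. The scrambler maps $AB$ to $CD$. The receiver applies $V^*$, mapping $A'B'$ to $C'D'$, and projects $DD'$ onto the EPR state. The fidelity $\FF_V(U_t)$ is the conditional probability of then finding $\bar A\bar A'$ in the EPR state. For $a\in\PP(A)$ and $p\in\PP(D)$, put
\[
c_V(a,p)=d^{-1}\tr\big[P_aP_p(U_t)P_aP_p(V)\big].
\]
Then
\begin{equation}\label{eq:fid}
\FF_V(U_t)=\frac{\sum_{p}c_V(0,p)}{\sum_{a,p}c_V(a,p)} .
\end{equation}
To check this, let $\Pi$ be the EPR projector between $AB$ and $A'B'$. It satisfies
\begin{equation}\label{eq:epr}
\tr[\Pi\,(O_1\otimes O_2^*)]=d^{-1}\tr(O_1O_2^\dagger).
\end{equation}
Pulled back to the input, the projector on $DD'$ is $K=d_D^{-2}\sum_pP_p(U_t)\otimes P_p(V)^*$. The input state on $ABA'B'$ is $d_A^{-2}\sum_aP_a\Pi P_a$, and projecting $\bar A\bar A'$ onto the EPR state turns it into $d_A^{-2}\Pi$. Hence $\FF_V=\tr(K\Pi)/\sum_a\tr(KP_a\Pi P_a)$, which is Eq.~\eqref{eq:fid}.

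For a subspace $H\subseteq\PP(D)$, let $\Omega_H$ be the average of the out-of-time-order correlator $c_{U_t}(a,p)$ over $a\in\PP(A)$ and $p\in H$. The terms with $a=0$ or $p=0$ equal one. We say that $U_t$ \emph{scrambles on $H$} if the other terms contribute negligibly:
\begin{equation}\label{eq:scr}
\Omega_H=\frac1{d_A^2}+\frac1{|H|}-\frac1{d_A^2|H|}+\eta,\qquad \eta=O(d^{-2}).
\end{equation}

\subsection{Main result}

\begin{quote}
\textbf{Main claim:} A Clifford decoder for a $t$-doped scrambler can be computed by binary linear algebra from measurements on $O(n2^t)$ copies of its Choi state, without access to $C$.
\end{quote}

To make this precise, define the preserved group and the set of candidate decoders,
\begin{align*}
G&=\{p\in\PP(D): P_p(U_t)=\pm P_q\text{ for some }q\in\PP\},\\
\VV&=\{V\text{ Clifford}: P_g(V)=P_g(U_t)\text{ for all }g\in G\}.
\end{align*}
These are $G_D(U_t)$ and $\VV^D_{U_t}$ in Ref.~\cite{LOLH}. For $V\in\VV$, separating the terms $p\in G$ in Eq.~\eqref{eq:fid} gives
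\begin{equation}\label{eq:split}
\FF_V(U_t)=\frac{1+R}{d_A^2\Omega_G+R'},
\end{equation}
where
\[
R=\frac1{|G|}\sum_{p\in\PP(D)\setminus G}c_V(0,p),\qquad
R'=\frac1{|G|}\sum_{p\in\PP(D)\setminus G}\ \sum_{a\in\PP(A)}c_V(a,p).
\]

\begin{theorem}[Theorem 1 of Ref.~\cite{LOLH}, with explicit costs]\label{thm}
Let $U_t$ be any $t$-doped Clifford circuit.
\begin{enumerate}[label=(\roman*)]
\item A uniformly random $V\in\VV$ has $R=R'=0$ with probability at least $1-2^{t-2|C|}$.
\item The algorithm of Sec.~\ref{sec:box} makes $2^{t+7}n+1$ queries and runs in time $O(n^32^t+n^4)$. With probability at least $1-2^{t-2|C|}$, it outputs a decoder $V\in\VV$ with $R=R'=0$, and therefore with
\begin{equation}\label{eq:main}
\FF_V(U_t)=\frac1{d_A^2\Omega_G}.
\end{equation}
\item If $U_t$ scrambles on $G$, this fidelity satisfies
\begin{equation}\label{eq:bound}
\FF_V(U_t)\simeq\frac{1}{1+(d_A^2-1)/|G|}\ge\frac1{1+2^{2|A|+t-2|D|}},
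\end{equation}
where the two sides of $\simeq$ differ by at most $d_A^2|\eta|$.
\end{enumerate}
\end{theorem}

\emph{Remark T1.---} The probability in (ii) includes every source of error. In Ref.~\cite{LOLH}, the learning stage has a further failure probability $O(\poly(n)2^{-n})$.

\emph{Remark T2.---} The hypothesis of (iii) is the relation for the truncated correlator that Ref.~\cite{LOLH} invokes at the same point.\footnote{That relation is displayed there with $|G|^2$ in place of $|G|$. The theorem itself uses $|G|$.} It is presented there as a consequence of scrambling on $\PP(D)$. Appendix~\ref{app:scr} shows that this implication, and Eq.~\eqref{eq:bound} with it, can fail, so the hypothesis has to be placed on $G$. The same appendix proves that random doped circuits satisfy it on average.

\section{The algorithm}\label{sec:alg}

\subsection{Technical preliminaries}

For a subspace $H\subseteq\PP$, the symplectic complement $H^\perp$ has $d^2/|H|$ elements. An \emph{isometry} $v:H\to\PP$ is an injective linear map that preserves $[\cdot,\cdot]$. Conjugation by $U_t$ is invertible and preserves products. Hence $G$ is a subspace, and $P_g(U_t)=\pm P_{u(g)}$ defines an isometry $u:G\to\PP$.

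We use the standard description of Clifford unitaries~\cite{DD,AG}. For any basis $p_1,\dots,p_{2n}$ of $\PP$, the equations
\begin{equation}\label{eq:tableau}
P_{p_i}(V)=s_iP_{v(p_i)},\qquad i=1,\dots,2n,
\end{equation}
give a bijection between Clifford unitaries $V$ and pairs consisting of an isometry $v:\PP\to\PP$ and signs $s\in\{\pm1\}^{2n}$. A circuit for $V$ can be computed from these data in time $O(n^3)$.

Let $v:H\to\PP$ be an isometry and let $p\notin H$. The assignment $p\mapsto q$ extends $v$ to an isometry on the span of $H$ and $p$ exactly when
\begin{equation}\label{eq:ext}
[q,v(h)]=[p,h]\quad\text{for all }h\in H
\end{equation}
and $q\notin v(H)$. We call such a $q$ \emph{admissible}.

\begin{lemma}[Completion]\label{lem:ext}
There are exactly $|(p+H^\perp)\setminus H|$ admissible vectors. They make up at least half of the $d^2/|H|$ solutions of Eq.~\eqref{eq:ext}.
\end{lemma}

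\begin{proof}
Since $v$ is injective and the form is nondegenerate, Eq.~\eqref{eq:ext} has $d^2/|H|=|p+H^\perp|$ solutions. For $h'\in H$, the vector $v(h')$ is a solution if and only if $h'\in p+H^\perp$. This gives the count. The set $(p+H^\perp)\cap H$ is empty or an affine subspace of $p+H^\perp$ that omits $p$, so it has at most half as many elements.
\end{proof}

\begin{corollary}\label{cor:unif}
Extend a basis of $G$ to a basis of $\PP$. Starting from $u$, give each new basis vector in turn a uniformly random admissible image. The result $v$ is uniform among the isometries of $\PP$ that extend $u$. For each $p\notin G$, the vector $v(p)$ is uniform on a set of size $|(p+G^\perp)\setminus G|$.
\end{corollary}

\begin{proof}
Each extension arises from exactly one sequence of choices. By Lemma~\ref{lem:ext}, the number of options at each step is positive and independent of the earlier choices. So $v$ is uniform, whichever basis is used. For the last claim, take $p$ as the first new basis vector.
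\end{proof}

\subsection{The structure of doped Clifford circuits}

The Pauli transfer matrix $M$ of $U_t$ is defined by
\[
P_p(U_t)=\sum_qM_{pq}P_q,\qquad M_{pq}=d^{-1}\tr[P_p(U_t)P_q].
\]
It is real, and $\sum_qM_{pq}^2=1$. In particular, $|M_{pq}|=1$ if and only if $P_p(U_t)=\pm P_q$.

\begin{lemma}\label{lem:M}
For every $t$-doped Clifford circuit:
\begin{enumerate}[label=(\alph*)]
\item $|G|\ge2^{2|D|-t}$;
\item each row of $M$ has at most $2^t$ nonzero entries;
\item if $|M_{pq}|\ne1$, then $|M_{pq}|\le1-2^{-t-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The matrix $M$ is the product of the transfer matrices of the gates. A Clifford gate permutes the Pauli strings up to sign, acting linearly on their labels. A $T$ gate on qubit $j$ fixes the strings that commute with $Z_j$, and sends any other string to a combination of two strings with coefficients $\pm1/\sqrt2$. This proves (b), and shows that $2^{t/2}M$ has entries in $\mathbb Z[\sqrt2]$.

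For (a), propagate $P_p$ through the circuit with the $T$ gates deleted. Commuting with $Z_j$ at the site of a deleted gate is one linear condition on $p$. If $p\in\PP(D)$ meets all $t$ conditions, restoring the gates changes nothing, so $p\in G$.

For (c), let $\sigma$ be the automorphism $\sqrt2\mapsto-\sqrt2$ of the real field $\mathbb Q(\sqrt2)$, and let $x=|M_{pq}|<1$. Applying $\sigma$ to $\sum_rM_{pr}^2=1$ gives $|\sigma(x)|\le1$. Write $2^{t/2}(1-x)=\alpha+\beta\sqrt2$ with integers $\alpha,\beta$, not both zero. Then
\[
1\le|\alpha^2-2\beta^2|=2^t(1-x)\,|1-\sigma(x)|\le2^{t+1}(1-x).\qedhere
\]
\end{proof}

\subsection{The learning algorithm}\label{sec:box}

\emph{Main idea.---} Prepare an EPR state between $AB$ and an $n$-qubit register $E$, apply $U_t$, and ignore $C$. This costs one query and leaves a state $\rho$ on $DE$. By Eq.~\eqref{eq:epr}, the observables $W_{p,q}=P_p\otimes P_q^*$, with $p\in\PP(D)$ and $q\in\PP$, satisfy
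\begin{equation}\label{eq:choi}
\tr(\rho\,W_{p,q})=M_{pq}.
\end{equation}
So $W_{p,q}$ has a definite value in $\rho$ exactly when $(p,q)$ lies in the graph $\Gamma=\{(g,u(g)):g\in G\}$. The operators $W_{p,q}^{\otimes4}$ all commute, which lets us test all pairs at once.

\medskip\hrule\smallskip
\noindent\textbf{Input:} $n$, $t$, $D$, and query access to $U_t$.\\
\textbf{Output:} a Clifford decoder $V$.
\begin{enumerate}[label=(\Roman*)]
\item Take four copies of $\rho$. For each qubit of $DE$, measure the commuting observables $X^{\otimes4}$ and $Z^{\otimes4}$ on its four copies. Record the outcomes $(-1)^{y_j}$ as a bit string $y$. Do this $N=2^{t+5}n$ times.
\item Compute a basis $(p_1,q_1),\dots,(p_m,q_m)$ of the solution space of the $N$ equations $y\cdot(p,q)=0$ over $\mathbb F_2$. On one more copy of $\rho$, measure each $W_{p_i,q_i}$ in turn, with outcome $s_i$.
\item Extend $p_i\mapsto q_i$ to a random isometry $v$ of $\PP$, as in Corollary~\ref{cor:unif}. Give the new basis vectors independent uniform signs, and output the unitary $V$ of Eq.~\eqref{eq:tableau}.
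\end{enumerate}
\hrule\medskip

In step (III), an admissible image is found by drawing uniform solutions of Eq.~\eqref{eq:ext} until one lies outside $v(H)$. The algorithm aborts if some vector needs more than $8n$ draws, or if step (II) does not return the graph of an isometry.

There are $4N+1$ queries. Steps (I) and (II) take time $O(Nn^2)$ by Gaussian elimination. Step (III) takes time $O(n^3)$ per basis vector. These are the costs stated in Theorem~\ref{thm}. Step (I) can be carried out by adding the outcomes of two Bell measurements, so only two copies of $\rho$ are needed at a time.

\section{Conclusions}

The learnability of Clifford decoders follows from three properties of the Pauli transfer matrix of a doped circuit: many rows have a single nonzero entry, every row is sparse, and no entry is close to $\pm1$ without being equal to it. The first controls the fidelity, the second the success probability, and the third the number of queries. The gate set enters only through these properties, which are collected in Lemma~\ref{lem:M}. Since the algorithm solves exact linear equations, it relies on noiseless queries. It would be interesting to find an equally simple argument that tolerates noise.

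\appendix

\section{Proof of Theorem~\ref{thm}}\label{app:proof}

We state two lemmas, prove them, and then deduce the theorem.

\begin{lemma}\label{lem:learn}
With probability at least $1-2^{-7n}$, the solution space in step (II) is $\Gamma$, and $P_{p_i}(U_t)=s_iP_{q_i}$ for $i=1,\dots,m$.
\end{lemma}

\begin{lemma}\label{lem:prob}
If $t<2|C|$, a uniformly random $V\in\VV$ has $R=R'=0$ except with probability at most $2^{t-2|C|}-2^{-4n}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:learn}]
We have $P_q^*=\pm P_q$ and $Y^{\otimes4}=X^{\otimes4}Z^{\otimes4}$. Hence $W_{p,q}^{\otimes4}$ is the product of the measured observables selected by the bits of $(p,q)$, and its measured value is $(-1)^{y\cdot(p,q)}$. By Eq.~\eqref{eq:choi}, its mean is $M_{pq}^4$, so
\[
\Pr[y\cdot(p,q)=1]=\tfrac12\big(1-M_{pq}^4\big).
\]
This is zero on $\Gamma$, and at least $2^{-t-2}$ outside $\Gamma$ by Lemma~\ref{lem:M}(c). There are at most $2^{4n}$ pairs. The probability that some pair outside $\Gamma$ satisfies all $N$ equations is therefore at most
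\[
2^{4n}(1-2^{-t-2})^N\le2^{4n}e^{-8n}\le2^{-7n}.
\]
If there is no such pair, each $W_{p_i,q_i}$ has the definite value $M_{p_iq_i}=\pm1$ in $\rho$. Measuring it returns this sign and leaves $\rho$ unchanged.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:prob}]
Use Eq.~\eqref{eq:tableau} with a basis that extends a basis of $G$. Then $V\in\VV$ means that $v$ extends $u$ and that the signs on the basis of $G$ are those of $U_t$. The other signs are free. So $\VV$ is nonempty, and a uniform $V\in\VV$ has $v$ distributed as in Corollary~\ref{cor:unif}.

Since $P_p(V)=\pm P_{v(p)}$, we have $c_V(a,p)=\pm M_{p,v(p)}$ for every $a$. Thus $R=R'=0$ as soon as $c_V(0,p)=0$ for all $p\in\PP(D)\setminus G$. For $g\in G$, the factors $P_g(U_t)=P_g(V)$ cancel in
\[
c_V(0,p+g)=d^{-1}\tr\big[P_p(U_t)P_g(U_t)P_g(V)P_p(V)\big]=c_V(0,p).
\]
It therefore suffices to consider one $p$ from each of the $k-1$ nontrivial cosets of $G$ in $\PP(D)$, where $k=d_D^2/|G|$.

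Fix such a $p$. The set $p+G^\perp$ has $kd_C^2$ elements and is invariant under translation by $\PP(C)$, so exactly $k$ of its elements lie in $\PP(D)$. As $G\subseteq\PP(D)$, Corollary~\ref{cor:unif} shows that $v(p)$ is uniform on at least $k(d_C^2-1)$ vectors. By Lemma~\ref{lem:M}(b), at most $2^t$ of them give $M_{p,v(p)}\neq0$.

Finally, $k\le2^t\le d_C^2/2$ by Lemma~\ref{lem:M}(a), so $1-1/k\le(1-d_C^{-2})^2$. By the union bound, the failure probability is at most
\[
\frac{(k-1)\,2^t}{k\,(d_C^2-1)}\le\frac{2^t}{d_C^2}\big(1-d_C^{-2}\big)\le2^{t-2|C|}-2^{-4n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
The costs were counted in Sec.~\ref{sec:box}. The probability bounds are trivial unless $t<2|C|$, in which case (i) follows from Lemma~\ref{lem:prob}.

For (ii), suppose that the event of Lemma~\ref{lem:learn} occurs. With no limit on the number of draws, step (III) would output a uniform element of $\VV$, by Corollary~\ref{cor:unif} and Eq.~\eqref{eq:tableau}. By Lemma~\ref{lem:ext}, the limit is exceeded with probability at most $2n\,2^{-8n}\le2^{-7n}$. The total failure probability is thus at most
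\[
2^{-7n}+2^{-7n}+2^{t-2|C|}-2^{-4n}\le2^{t-2|C|}.
\]
For $g\in G$ we have $c_{U_t}(a,g)=(-1)^{[a,u(g)]}$. Averaging over $g$ gives
\begin{equation}\label{eq:int}
d_A^2\Omega_G=|\PP(A)\cap u(G)^\perp|\ge1.
\end{equation}
So when $R=R'=0$ the projection on $DD'$ has nonzero probability, and Eq.~\eqref{eq:split} becomes Eq.~\eqref{eq:main}.

For (iii), Eq.~\eqref{eq:scr} with $H=G$ says that $d_A^2\Omega_G$ and $1+(d_A^2-1)/|G|$ differ by $d_A^2|\eta|$. Both numbers are at least one, so their reciprocals differ by no more than that. The inequality in Eq.~\eqref{eq:bound} follows from Lemma~\ref{lem:M}(a).
\end{proof}

\section{The scrambling hypothesis}\label{app:scr}

Scrambling on $\PP(D)$ alone does not imply Eq.~\eqref{eq:bound}. Take $|A|=|C|=1$ with $A\subseteq D$, and let $U_1$ be a single $T$ gate on $A$. Then $\Omega_{\PP(D)}=1/4$, which satisfies Eq.~\eqref{eq:scr} with $\eta=-3d^{-2}$. However, $G$ consists of the strings on $D$ that commute with $Z_A$, so Eq.~\eqref{eq:int} gives $d_A^2\Omega_G=2$. The fidelity~\eqref{eq:main} is $1/2$ for every $n$, while the right-hand side of Eq.~\eqref{eq:bound} tends to one.

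Random doped circuits, which motivate the theorem, do scramble on $G$ on average. One random Clifford layer is enough.

\begin{lemma}
Let $U_t=U'U_0$, where $U'$ is any fixed $t$-doped Clifford circuit and $U_0$ is a uniformly random Clifford unitary. Then $G$ does not depend on $U_0$, and $\mathbb E\,\Omega_G$ satisfies Eq.~\eqref{eq:scr} with $-1/(d^2-1)\le\eta\le0$. With $\epsilon=2^{2|A|+t-2|D|}$, the fidelity $1/(d_A^2\Omega_G)$ has mean at least $1/(1+\epsilon)$, and equals one with probability at least $1-\epsilon$.
\end{lemma}

\begin{proof}
The operator $P_p(U_t)=U_0^\dagger P_p(U')U_0$ is a signed Pauli string if and only if $P_p(U')$ is, so $G$ is fixed. For $g\in G\setminus\{0\}$, the vector $u(g)$ is uniform on $\PP\setminus\{0\}$. Hence $(-1)^{[a,u(g)]}$ has mean $-1/(d^2-1)$ whenever $a$ and $g$ are both nonzero. This proves the claim about $\eta$. With Lemma~\ref{lem:M}(a), it gives $\mathbb E[d_A^2\Omega_G]\le1+\epsilon$, and Jensen's inequality bounds the mean fidelity. By Eq.~\eqref{eq:int}, $d_A^2\Omega_G-1$ is a nonnegative integer, so Markov's inequality gives the last claim.
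\end{proof}

\end{document}
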